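# Which Graph Does Online Graph Learning Learn?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The beliefs exchanged during social learning carry information about who listens to whom. The Online Graph Learning (OGL) algorithm extracts this information by stochastic gradient descent, and its existing analysis rests on an independence assumption. In this work, we ask which matrix the algorithm actually finds. We show that, as the adaptation parameter of the agents vanishes, the steady-state estimates concentrate on a deterministic matrix that generally differs from the true one, and we give this matrix in closed form. The difference can be drastic at stable step-sizes. For two hypotheses, identical agents and symmetric weights, the limit is the same for all graphs at one step-size, and above that step-size its heaviest links form the complement of the true graph. We also determine the exact step-size threshold for the stability of every moment of the estimate, and show that one linear constraint removes the bias. No independence assumption on the estimates is used.

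## I. Introduction

In social learning, networked agents form opinions by combining private observations with the beliefs of their neighbors. The weights used in this combination describe the influence among the agents, and they are usually hidden from an outside observer.

For adaptive social learning [4] with parameter $\delta$, Shumovskaia, Ntemos, Vlaski and Sayed [1], [2] proposed to estimate the weights by OGL, a least-mean-squares (LMS) recursion with constant step-size $\mu$. They bound its mean-square deviation by $O(\mu)$ for $\delta\to0$ and small $\mu$. The bound relies on a *separation principle*, which treats the estimation error as independent of the beliefs. A later algorithm for unknown likelihoods [3] is analyzed under a similar principle.

It is known that dependent data can bias LMS and shrink its stability range [5]. A strong narrowband input makes LMS act as a notch filter [6] and can move the mean weights away from the Wiener solution [7]. A related bias arises when intercepts are fitted in dynamic panels [8]. For linear stochastic approximation with Markovian data, small-step expansions of the bias are given in [9] and, for two time scales, in [10]. The latter is the closest general result. It requires the fast step-size to be small compared with the inverse mixing time of the data. Beliefs have a memory of order $1/\delta$, so this condition excludes $\delta\to0$ at fixed $\mu$.

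Regarding stability, exact mean-square thresholds are available for independent samples [11]. For dependent samples, stability at small step-sizes is characterized in [12], and the loss of moments caused by temporal persistence is studied in [13].

In this work, we identify the limit of OGL over its whole stability range, without expanding in $\mu$ (Theorem 1). We locate the stability boundary of every moment (Theorem 2). As a consequence, the $O(\mu)$ bound improves to $O(\mu^2+\mu\delta^2)$ up to an exponentially small term, and the separation principle is seen to fail.

Section II recalls the model, and Section III states the results. Section IV evaluates the limit on two families of networks. The longer proofs are in the appendices.

## II. Social Learning Model

Consider $N\ge2$ agents and hypotheses $\Theta=\{\theta_0,\dots,\theta_H\}$ with $H\geq1$, of which $\theta^\star$ is true. At time $i$, agent $k$ observes $\zeta_{k,i}\sim L_k(\cdot|\theta^\star)$, independently over agents and time. Its public belief evolves as [4]

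$$\psi_{k,i}(\theta)\ \propto\ L_k^{\delta}(\zeta_{k,i}|\theta)\prod_{\ell}\psi_{\ell,i-1}^{\rho a_{\ell k}}(\theta),\qquad \rho\triangleq1-\delta,$$

where $0<\delta<1$ and $A_\star=[a_{\ell k}]$ is left-stochastic. The $N\times H$ matrices

$$[\Lambda_i]_{k,j}=\log\frac{\psi_{k,i}(\theta_0)}{\psi_{k,i}(\theta_j)},\qquad [\mathcal L_i]_{k,j}=\log\frac{L_k(\zeta_{k,i}|\theta_0)}{L_k(\zeta_{k,i}|\theta_j)}$$

then satisfy

$$\Lambda_i=\rho A_\star^{\mathsf T}\Lambda_{i-1}+\delta\mathcal L_i.\tag{1}$$

We write $\bar{\mathcal L}=\mathbb E\mathcal L_i$ and $V_i=\mathcal L_i-\bar{\mathcal L}$. The following conditions follow the setting of [1]–[3].

**Assumption 1 (Strongly-connected network).** The matrix $A_\star$ is irreducible and has a positive diagonal entry. ∎

**Assumption 2 (Identifiability).** Every $\theta\ne\theta^\star$ satisfies $L_k(\cdot|\theta)\neq L_k(\cdot|\theta^\star)$ for some $k$. ∎

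**Assumption 3 (Bounded likelihoods).** The entries of $\mathcal L_i$ lie in $[-b,b]$. ∎

**Assumption 4 (Informative agents).** The matrix $\mathcal R=\mathbb EV_iV_i^{\mathsf T}$ is positive definite. ∎

We assume that the beliefs have reached steady state when observation begins. That is, the signals are indexed by all integers, and $\Lambda_i$ is the stationary solution of (1).

The Perron vector is denoted by $\pi$, so that $A_\star\pi=\pi$ and $\mathbf 1^{\mathsf T}\pi=1$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm.

## III. Inverse Modeling Problem

### A. Problem Statement

At time $i$, the observer takes a majority vote among the hypotheses that the agents rank first, with a fixed rule for ties. Let $\bar{\mathcal L}_i$ be the mean that $\mathcal L_i$ would have if the elected hypothesis were true. Starting from a deterministic $A_0$, OGL computes [1]

$$A_i^{\mathsf T}=A_{i-1}^{\mathsf T}+\mu\rho\left(\Lambda_i-\rho A_{i-1}^{\mathsf T}\Lambda_{i-1}-\delta\bar{\mathcal L}_i\right)\Lambda_{i-1}^{\mathsf T}.\tag{2}$$

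Our goal is to find where $A_i$ settles when $\delta$ is small, and for which $\mu$ it is stable.

### B. Consensus and Disagreement

Let $J=\mathbf 1\mathbf 1^{\mathsf T}/N$, $P=I-J$ and $C=PA_\star^{\mathsf T}$. Then $C=PCP$ and $C^t=P(A_\star^{\mathsf T})^t$ for $t\ge1$. By Assumption 1, $\|C^t\|=O(\beta^t)$ for some $\beta\in(0,1)$.

Define the consensus $s_i=\Lambda_i^{\mathsf T}\pi$, the scaled disagreement $Z_i=P\Lambda_i/\delta$, and the pooled evidence $y_i=\mathcal L_i^{\mathsf T}\pi$. From (1),

$$s_i=\rho s_{i-1}+\delta y_i,\qquad Z_i=\rho CZ_{i-1}+P\mathcal L_i,\qquad \Lambda_i=\mathbf 1s_i^{\mathsf T}+\delta(I-\mathbf 1\pi^{\mathsf T})Z_i.\tag{3}$$

Let $m=\mathbb Ey_i$. If row $k$ of $\Lambda_i$ equals $m^{\mathsf T}$, then for all $\theta\neq\theta^\star$,

$$\log\frac{\psi_{k,i}(\theta^\star)}{\psi_{k,i}(\theta)}=\sum_\ell\pi_\ell D_{\rm KL}\big(L_\ell(\cdot|\theta^\star)\,\|\,L_\ell(\cdot|\theta)\big)>0.\tag{4}$$

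In particular, $m\ne0$. We set $u=m/\|m\|$ and introduce the *normalized step-size*

$$\eta\triangleq\mu N\|m\|^2 .$$

As $\delta\to0$, the gradient Lipschitz constant $\kappa=\rho^2\lambda_{\max}(\mathbb E\Lambda_i\Lambda_i^{\mathsf T})$ of [1], [2] tends to $N\|m\|^2$. Thus $\eta=1$ corresponds to the customary choice $\mu=1/\kappa$.

The disagreement tends to $Z_i^\circ=\sum_{t\ge0}C^tP\mathcal L_{i-t}$, which has mean $\bar Z=(I-C)^{-1}P\bar{\mathcal L}$. We need three positive semidefinite matrices:

$$\begin{aligned}
S&\triangleq\operatorname{Cov}(\mathcal L_iu),\\
\Gamma&\triangleq\operatorname{Cov}(Z_i^\circ u)=\sum_{t\ge0}C^tPSP(C^{\mathsf T})^t,\\
Q&\triangleq\mathbb EZ_i^\circ(I-uu^{\mathsf T})Z_i^{\circ\mathsf T}=\sum_{t\ge0}C^tP(\mathcal R-S)P(C^{\mathsf T})^t+\bar Z(I-uu^{\mathsf T})\bar Z^{\mathsf T}.
\end{aligned}$$

The matrix $S$ is diagonal because the agents' signals are independent. With $\dagger$ denoting the pseudo-inverse, the limit of OGL will be

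$$\boxed{A^\circ\triangleq A_\star-\eta B_\eta^\dagger S,\qquad B_\eta\triangleq(I-C)\Gamma+\big(I-(1-\eta)C\big)Q.}\tag{5}$$

**Lemma 1 (Limit matrix).** *For $0\le\eta<2$, the matrix $B_\eta=PB_\eta P$ is invertible on $\mathbf 1^\perp$, and the columns of $A^\circ$ sum to one. If $S\ne0$, then $\|A^\circ-A_\star\|/\eta$ is bounded above and away from zero on $(0,\bar\eta]$ for each $\bar\eta<2$.*

*Proof.* Suppose that $v\perp\mathbf 1$ and $B_\eta^{\mathsf T}v=0$. Put

$$v'=\big(I-(1-\eta)C^{\mathsf T}\big)v=(1-\tfrac\eta2)(I-C^{\mathsf T})v+\tfrac\eta2(I+C^{\mathsf T})v .$$

Since $\Gamma-C\Gamma C^{\mathsf T}=PSP$,

$$0=v'^{\mathsf T}B_\eta^{\mathsf T}v=(1-\tfrac\eta2)\|\Gamma^{1/2}(I-C^{\mathsf T})v\|^2+\tfrac\eta2v^{\mathsf T}Sv+v'^{\mathsf T}Qv'.$$

Hence $(I-C^{\mathsf T})v\in\ker\Gamma$ and $Qv'=0$. The kernel of $\Gamma$ is invariant under $C^{\mathsf T}$, and therefore under $(I-C^{\mathsf T})^{-1}$. It follows that $\Gamma v=\Gamma v'=0$. But $\Gamma+Q\succeq P\mathcal RP$ and $v'\perp\mathbf 1$, so $v'=0$ and then $v=0$.

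The other claims follow from $\mathbf 1^{\mathsf T}B_\eta^\dagger=0$, continuity in $\eta$, and the fact that $PS\neq0$ for a nonzero diagonal $S$. ∎

For two hypotheses, $S=\mathcal R\ne0$ and $Q=0$. The bias is then always present and exactly linear in $\mu$.

### C. Steady-State Performance

Let $\Psi(\lambda)=\log\mathbb Ee^{\lambda^{\mathsf T}y_i}$, and let $\mathcal I(x)=\sup_\lambda\{\lambda^{\mathsf T}x-\Psi(\lambda)\}$ be the rate function of the pooled evidence. For $p>0$, define

$$\boxed{\eta_p\triangleq\inf_{x\ne0}\ \frac{\|m\|^2}{\|x\|^2}\left(1+e^{\mathcal I(x)/p}\right).}\tag{6}$$

**Lemma 2 (Thresholds).** *We have $2\|m\|^2/(Hb^2)\le\eta_p\le2$, and $\eta_p\to2$ as $p\to0$. If $S\ne0$, then $\eta_p<2$.*

*Proof.* We have $\mathcal I(m)=0$, and $\mathcal I(x)=\infty$ for $\|x\|^2>Hb^2$. Hoeffding's lemma gives $\mathcal I(x)\ge\|x-m\|^2/(2Hb^2)$. These facts prove the first sentence.

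At $x=\nabla\Psi(tu)$, we have $\mathcal I(x)=O(t^2)$ and $u^{\mathsf T}x=\|m\|+t\pi^{\mathsf T}S\pi+O(t^2)$. If $S\neq0$, a small $t>0$ therefore gives a value below 2 in (6). ∎

**Theorem 1 (The learned graph).** *Under Assumptions 1–4, the following statements hold for every $A_0$.*

*(a) If $0<\eta<2$, then for every $\xi>0$,*

$$\lim_{\delta\to0}\limsup_{i\to\infty}\mathbb P\big(\|A_i-A^\circ\|>\xi\big)=0 .$$

*(b) For each $\bar\eta<\eta_2$, there are $K,c,\delta_0>0$ such that, for all $0<\eta\le\bar\eta$ and $\delta\le\delta_0$,*

$$\limsup_{i\to\infty}\mathbb E\|A_i-A^\circ\|^2\le K\left(\mu\delta^2+\min\{\mu,\delta\}^2+e^{-c/\delta}\right).$$

*Proof.* See Appendices A–C. ∎

The mechanism is as follows. The column sums of $A_i$ adapt with gain $\eta$, while all other directions adapt with gain of order $\mu\delta^2$. The column sums therefore act as a fast intercept, which subtracts a moving average of past residuals from each new residual. These past residuals are correlated with the current disagreement, and the slow directions fit this correlation as if it were influence.

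**Corollary 1 (Deviation from the true graph).** *In the setting of Theorem 1(b),*

$$\limsup_{i\to\infty}\mathbb E\|A_i-A_\star\|^2=O\big(\mu^2+\mu\delta^2+e^{-c/\delta}\big).$$

*For fixed $\mu$, the left side tends to $\eta^2\|B_\eta^\dagger S\|^2$ as $\delta\to0$. If $S\ne0$, then for fixed $\mu$ and all small $\delta$, the error $A_i-A_\star$ cannot be independent of $\Lambda_i$ in steady state.*

*Proof.* The first two claims follow from Theorem 1(b) and Lemma 1. Under independence, taking steady-state expectations in (2) would give

$$\rho\,\mathbb E(A_i-A_\star)^{\mathsf T}\,\mathbb E\Lambda_i\Lambda_i^{\mathsf T}=\delta\,\mathbb E(\bar{\mathcal L}-\bar{\mathcal L}_{i+1})\Lambda_i^{\mathsf T}.$$

The vote errs with probability $O(e^{-c/\delta})$, as shown in Appendix A, and $\mathbb E\Lambda_i\Lambda_i^{\mathsf T}\succeq\delta^2\mathcal R$. The mean error would thus vanish as $\delta\to0$, which contradicts $A^\circ\neq A_\star$. ∎

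**Theorem 2 (Exact stability threshold).** *Under Assumptions 1–4, fix $p>0$ and $\eta>0$. For all sufficiently small $\delta$:*

*(a) if $\eta<\eta_p$, then $\sup_i\mathbb E\|A_i\|^p<\infty$ for every $A_0$;*

*(b) if $\eta>\eta_p$, then $\sup_i\mathbb E\|A_i\|^p=\infty$ for every $A_0$ outside some proper affine subspace.*

*Proof.* See Appendix D. ∎

Formula (6) balances two rates. Holding the consensus near $x$ costs a factor $e^{-\mathcal I(x)}$ in probability per step, and multiplies the error by $\mu N\|x\|^2-1$ in magnitude per step.

When $S\ne0$, there are three regimes. For $\eta<\eta_2$, the estimates approach $A^\circ$ in mean square. For $\eta_2<\eta<2$, they approach $A^\circ$ in probability, although the mean-square deviation is unbounded for almost every $A_0$. For $\eta>2$, part (b) applies to every $p>0$.

### D. Algorithm Modification

Since the bias enters through the column sums, we can remove it by holding them at their known value, as in linearly constrained LMS [14]. Take $A_0^{\mathsf T}\mathbf 1=\mathbf 1$ and run

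$$A_i^{\mathsf T}=A_{i-1}^{\mathsf T}+\mu\rho\left(\Lambda_i-\rho A_{i-1}^{\mathsf T}\Lambda_{i-1}-\delta\bar{\mathcal L}_i\right)\Lambda_{i-1}^{\mathsf T}P.\tag{7}$$

**Theorem 3 (Constrained recursion).** *Under Assumptions 1–4, there are $K,c,\delta_0>0$ such that, for $\delta\le\delta_0$ and $\mu\le c/\delta^2$, recursion (7) satisfies*

$$\mathbb E\|A_i-A_\star\|^2\le K\left(e^{-c\mu\delta^2i}\|A_0-A_\star\|^2+\mu\delta^2+e^{-c/\delta}\right).$$

*Proof.* See Appendix E. ∎

The term $\mu^2$ disappears, and the admissible step-sizes grow by a factor of order $1/\delta^2$.

## IV. Illustrative Examples

### A. Erasing and Inverting the Graph

Let $A_\star$ be symmetric, and let all agents have the same likelihoods. Then $C=A_\star-J$, $\bar Z=0$, $\mathcal R=\sigma^2I$ and $S=\vartheta\sigma^2I$ for some $\vartheta\in[0,1]$. The matrices $\Gamma$ and $Q$ equal $\sigma^2(I-C^2)^{-1}P$ multiplied by $\vartheta$ and $1-\vartheta$, respectively. Formula (5) becomes

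$$A^\circ=A_\star-\eta\vartheta\,(I-A_\star^2)\big[I-(1-\eta+\eta\vartheta)C\big]^{-1}.$$

For two hypotheses, $\vartheta=1$ and

$$A^\circ=(1-\eta)A_\star+\eta\,(2J-I).$$

An absent link between distinct agents receives weight $2\eta/N$, while a true link receives $2\eta/N+(1-\eta)a_{\ell k}$. There are three cases:

- For $\eta<1$, the true links stand out, with reduced contrast.
- For $\eta=1$, the limit is $2J-I$ whatever the graph.
- For $1<\eta<2$, every absent link outweighs every true link. Keeping the heaviest links returns the complement graph.

All three cases occur under mean-square stability. For binary signals that match the true hypothesis with probability $0.9$, we have $b=\log9$ and $|m|=0.8b$, so Lemma 2 gives $\eta_2\ge1.28$.

For these signals, the values $N=30$ and $\mu=0.01$ used in [1] give $\eta\approx0.93$. About 7% of the contrast then survives in the limit. The experiment in [1] uses four hypotheses and other likelihoods, so this figure does not describe that experiment.

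### B. A False Link at an Arbitrarily Small Step-Size

Fix any $0<\eta<1/4$, take two hypotheses, and let

$$A_\star^{\mathsf T}=\begin{pmatrix}1/2&1/2&0\\1/2&0&1/2\\1/2-2\eta&2\eta&1/2\end{pmatrix}.$$

The trace is $1$ and the determinant is $-\eta$, so $C^2=\eta P$. We first evaluate (5) at $S=e_1e_1^{\mathsf T}$, where $e_k$ is the $k$-th basis vector. With $f=Pe_1$,

$$Cf=-2\eta Pe_3,\qquad\Gamma=\frac{ff^{\mathsf T}+Cf(Cf)^{\mathsf T}}{1-\eta^2},\qquad(I-C)^{-1}f=\frac{f+Cf}{1-\eta}.$$

The first column $v\perp\mathbf 1$ of $A^\circ-A_\star$ solves $\Gamma v=-\eta(I-C)^{-1}f$. Hence $f^{\mathsf T}v=(Cf)^{\mathsf T}v=-\eta(1+\eta)$, and the weights $(\frac12,\frac12,0)$ of agent 1 are learned as

$$\left(\tfrac12-\eta-\eta^2,\ \ \tfrac\eta2+\eta^2,\ \ \tfrac12+\tfrac\eta2\right).$$

Here (5) is invariant under scaling of $S$, and it is continuous at $e_1e_1^{\mathsf T}$ because $\Gamma$ is invertible on $\mathbf 1^\perp$. The same weights are thus obtained to any accuracy under Assumption 4, by making agents 2 and 3 weakly informative.

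For small $\eta$, the algorithm nearly deletes the link from agent 2 to agent 1 and reports a link from agent 3 in its place. Consequently, no choice of $\eta$ is safe for all networks.

## V. Conclusions

We determined the matrix on which OGL concentrates as $\delta\to0$, and the step-size at which each of its moments loses stability. In this limit the error is a deterministic distortion of the graph, so averaging the iterates cannot remove it. Holding the column sums fixed does remove it.

The results concern a fixed network and small $\delta$. Their dependence on the network size, and the corresponding limit for the windowed algorithm of [3], are left for future work.

## Appendix A: A Clipped Error Recursion

Throughout Appendices A–C, fix $p>0$ and $\bar\eta<\eta_p$. Let $0<\eta\le\bar\eta$, and let $\delta$ be small. The positive constants $K,c$ may change from line to line. They do not depend on $\mu$, $\delta$ or time unless stated. We write $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$, $\mathcal F_i=\sigma(\mathcal L_j:j\le i)$, and

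$$\mu'=\mu\rho^2,\qquad\varepsilon=\mu'\delta^2,\qquad g=\mu'N .$$

By (1) and (2), the error $E_i=\rho(A_i-A_\star)^{\mathsf T}$ satisfies

$$E_i=E_{i-1}T_{i-1}+\mu'\delta(\mathcal L_i-\bar{\mathcal L}_i)\Lambda_{i-1}^{\mathsf T},\qquad T_i=I-\mu'\Lambda_i\Lambda_i^{\mathsf T}.\tag{8}$$

By (3), $\|s_i\|\le b\sqrt H$, $\|Z_i\|\le K$ and $\|Z_i-Z_i^\circ\|\le K\delta$.

Using (4) and $\bar\eta<2$, choose $r,c_0>0$ so that the following holds on the ball $\mathcal B=\{x:\|x-m\|\le2r\}$. An agent whose row of $\Lambda_i$ lies in $\mathcal B$ ranks $\theta^\star$ strictly first, and

$$\|x\|\ge\|m\|/2,\qquad\bar\eta\|x\|^2/\|m\|^2\le2-2c_0 .$$

There is then $\omega=1-c\mu\ge1/2$ such that $|1-\eta|\le\omega$ and $|1-g\|x\|^2|\le\omega$ on $\mathcal B$.

Since $s_i=\delta\sum_{t\geq0}\rho^ty_{i-t}$, independence and Hoeffding's inequality give

$$\mathbb E\|s_i-m\|^2\le K\delta,\qquad\mathbb P(\|s_i-m\|>r)\le Ke^{-c/\delta}.\tag{9}$$

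When $\|s_i-m\|\le r$, all rows of $\Lambda_i$ lie in $\mathcal B$, and so $\bar{\mathcal L}_i=\bar{\mathcal L}$.

Let $\hat s_i$ be the projection of $s_i$ onto the ball of radius $r$ around $m$. Define

$$\hat\Lambda_i\triangleq\Lambda_i+\mathbf 1(\hat s_{i-1}-s_{i-1})^{\mathsf T}=\mathbf 1x_i^{\mathsf T}+\delta Z_i,\qquad x_i=\hat s_{i-1}+\delta(y_i-s_{i-1}-Z_i^{\mathsf T}\pi).$$

By construction and (9),

$$x_i\in\mathcal B,\qquad\mu'\|\hat\Lambda_i\|^2\le2-c_0,\qquad\|\mathbb Ex_i-m\|+\mathbb E\|x_i-m\|^2\le K\delta.\tag{10}$$

Both $\Lambda_i-\delta V_i$ and $\hat\Lambda_i-\delta V_i$ are $\mathcal F_{i-1}$-measurable. Therefore

$$\mathbb E[\Lambda_i\Lambda_i^{\mathsf T}|\mathcal F_{i-1}]\succeq\delta^2\mathcal R,\qquad\mathbb E[\hat\Lambda_i\hat\Lambda_i^{\mathsf T}|\mathcal F_{i-1}]\succeq\delta^2\mathcal R.\tag{11}$$

The clipped error starts at $\hat E_0=0$ and follows

$$\hat E_i=\hat E_{i-1}\hat T_{i-1}+\mu'\delta V_i\hat\Lambda_{i-1}^{\mathsf T},\qquad\hat T_i=I-\mu'\hat\Lambda_i\hat\Lambda_i^{\mathsf T}.\tag{12}$$

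## Appendix B: Comparison of the Two Recursions

Choose $\chi>1$ with $\chi\bar\eta<\eta_p$, and put $\tau_i=\max\{1,\chi\mu N\|s_i\|^2-1\}$.

**Lemma 3 (Rare amplification).** *There is $p'>p$ such that $\mathbb E(\tau_0\cdots\tau_{t-1})^{p'}\le K\exp(Kte^{-c/\delta})$ for all $t$.*

*Proof.* We work on the ball $\|x\|\le b\sqrt H$. Let

$$\phi(x)=\log\max\{1,\chi\bar\eta\|x\|^2/\|m\|^2-1\},$$

so that $\tau_i\le e^{\phi(s_i)}$. Let $\mathcal X$ be the compact subset on which $\chi\bar\eta\|x\|^2\ge2\|m\|^2$. By (6), on $\mathcal X$,

$$\mathcal I(x)\ge p\log\big(\eta_p\|x\|^2/\|m\|^2-1\big)>p\phi(x).$$

The last two expressions are continuous, so $\mathcal I\ge p'\phi+3a$ on $\mathcal X$ for some $p'>p$ and $a>0$. By compactness, finitely many affine functions $h_k(x)=\lambda_k^{\mathsf T}x-\Psi(\lambda_k)$ satisfy $\max_kh_k\ge p'\phi+2a$ on $\mathcal X$. Set

$$W=1+\sum_ke^{(h_k-a)/\delta},\qquad W^+=1+\sum_ke^{(h_k-a)/\delta}e^{-h_k}.$$

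By (3), $\mathbb E[W(s_{i+1})|\mathcal F_i]=W^+(s_i)$. We claim that

$$e^{p'\phi}W^+\le(1+Ke^{-a/\delta})W.\tag{13}$$

Outside $\mathcal X$ we have $\phi=0$. The terms with $h_k\ge0$ do not increase in passing from $W$ to $W^+$, and those with $h_k<0$ are at most $Ke^{-a/\delta}$.

On $\mathcal X$, the terms with $h_k\ge p'\phi+a$ contribute at most $W$ to the left side of (13). The remaining terms, including the constant, contribute at most $Ke^{p'\phi/\delta}$, while $W\ge e^{(p'\phi+a)/\delta}$. This proves (13).

Convexity and $\Psi(0)=0$ give

$$\log\mathbb Ee^{\lambda^{\mathsf T}s_0/\delta}=\sum_{t\geq0}\Psi(\rho^t\lambda)\le\Psi(\lambda)/\delta,$$

so $\mathbb EW(s_0)\le K$. Iterating (13) and using $W\ge1$ completes the proof. ∎

**Lemma 4 (Decay of products).** *For some $p''>p$ and every fixed $q>0$,*

$$\|T_0\cdots T_{t-1}\|_{p''}\le Ke^{-c\varepsilon t},\qquad\|\hat T_0\cdots\hat T_{t-1}\|_q\le Ke^{-c\varepsilon t}.$$

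*Proof.* Each eigenvalue $\xi$ of $\mu'\Lambda_i\Lambda_i^{\mathsf T}$ satisfies

$$0\le\xi\le(1+\tau_i)/\chi+K\delta\le1+\tau_i-c.$$

Thus $\tau_i^2-(1-\xi)^2=(\tau_i-1+\xi)(\tau_i+1-\xi)\ge c\xi$. Since $\tau_i\le K$, we obtain $(T_i/\tau_i)^2\preceq I-c\mu'\Lambda_i\Lambda_i^{\mathsf T}$.

The product of $t$ consecutive matrices $T_i/\tau_i$ therefore has spectral norm at most one. By (11) and successive conditioning, its second moment is at most $N(1-c\varepsilon)^t$. Each of its $L^q$ norms is consequently at most $Ke^{-c\varepsilon t}$. By (10), the same argument applies to $\hat T_i$ with $\tau_i$ replaced by 1, which proves the second bound.

If $\chi\mu NHb^2\le2$, then $\tau_i\equiv1$ and the first bound follows. Otherwise $\mu\ge c$, so that $e^{-c/\delta}=o(\varepsilon)$. Hölder's inequality and Lemma 3 then give the first bound for any $p''\in(p,p')$. ∎

**Lemma 5 (Effect of clipping and voting).** *We have $\limsup_i\|E_i-\hat E_i\|_p\le Ke^{-c/\delta}$. When $p<1$, the constant $K$ may depend on $\mu$.*

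*Proof.* Unrolling (12) and using Lemma 4 gives $\|\hat E_i\|_q\le K\mu\delta/\varepsilon\le K/\delta$ for each $q\ge1$.

The difference $D_i=E_i-\hat E_i$ satisfies $D_i=D_{i-1}T_{i-1}+f_i$, where $\|f_i\|\le K\mu(1+\|\hat E_{i-1}\|)$. Moreover, $f_i=0$ when $s_{i-2}$ and $s_i$ are both within $r$ of $m$. By (9) and the Cauchy–Schwarz inequality, $\|f_i\|_q\le K\mu e^{-c/\delta}$ for each $q$.

Hölder's inequality, stationarity and Lemma 4 now give

$$\|f_jT_j\cdots T_{i-1}\|_p\le K\mu e^{-c/\delta}e^{-c\varepsilon(i-j)}.$$

We sum over $j$, using Minkowski's inequality if $p\geq1$ and subadditivity of $p$-th powers otherwise. The factor $\mu/\varepsilon\le K/\delta^2$ is absorbed by the exponential, and the contribution of $D_0$ tends to zero. ∎

## Appendix C: Proof of Theorem 1

Let $U=(A^\circ-A_\star)^{\mathsf T}$. By Lemma 1,

$$U\mathbf 1=0,\qquad\|U\|\le K\mu,\qquad UB_\eta^{\mathsf T}+\eta SP=0.\tag{14}$$

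**Step 1: The fast intercept.** Put $\alpha_i=1-g\|x_i\|^2$, so that $|\alpha_i|\le\omega$. Let $w_i\in\mathbb R^N$ be the stationary solution of

$$w_i=\alpha_{i-1}w_{i-1}+g(V_i-UZ_{i-1})x_{i-1}.\tag{15}$$

Then $\|w_i\|\le K$. Since $V_i$ is centered and independent of $\mathcal F_{i-1}$,

$$\mathbb E\|w_i\|^2\le\mathbb E(\omega\|w_{i-1}\|+K\mu^2)^2+K\mu^2\le\omega\,\mathbb E\|w_{i-1}\|^2+K\mu^2.$$

Hence $\mathbb E\|w_i\|^2\le K\mu$. Define

$$R_i=V_i-UZ_{i-1}-w_{i-1}x_{i-1}^{\mathsf T},\qquad G_i=R_iZ_{i-1}^{\mathsf T},\qquad E_i^\circ=U+\tfrac\delta Nw_i\mathbf 1^{\mathsf T}.$$

Because $U\mathbf 1=0$ and $\mathbf 1^{\mathsf T}Z_i=0$, we have $\delta V_i-E^\circ_{i-1}\hat\Lambda_{i-1}=\delta R_i$. Also, (15) reads $w_i=w_{i-1}+gR_ix_{i-1}$. Substituting in (12), we find that $\tilde E_i=\hat E_i-E_i^\circ$ obeys

$$\tilde E_i=\tilde E_{i-1}\hat T_{i-1}+\varepsilon G_i,\qquad G_i\mathbf 1=0.\tag{16}$$

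**Step 2: Dependence on past signals.** We use a uniform version of Wu's dependence measure [15]. For a bounded function $F$ of $(\mathcal L_j)_{j\le0}$, let $d_t(F)$ be the largest change in $F$ caused by altering $\mathcal L_{-t}$ alone.

The increments $\mathbb E[F|\mathcal F_{-t}]-\mathbb E[F|\mathcal F_{-t-1}]$ are orthogonal, are bounded by $d_t(F)$, and sum to $F-\mathbb EF$. For scalar functions, it follows that

$$|\operatorname{Cov}(F,F')|\le\sum_{t\geq0}d_t(F)d_t(F').\tag{17}$$

Since projections are nonexpansive, (3) and (15) give

$$d_t(Z_0)\le K\beta^t,\qquad d_t(x_0)\le K\delta\rho^t,\qquad d_t(w_0)\le\omega d_{t-1}(w_0)+K\mu(\beta^t+\delta\rho^t),$$

with $d_{-1}=0$. Thus $d_t(w_0)$ is bounded by the convolution of $K\mu\omega^t$ with $\beta^t+\delta\rho^t$. All factors in $G_0$ are bounded, so

$$\sum_td_t(G_0)\le K,\qquad\sum_tt\,d_t(G_0)\le K\left(\frac1\mu+\frac1\delta\right)\le\frac K\varepsilon.\tag{18}$$

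**Step 3: The mean drift.** We show that $\bar G=\mathbb EG_i$ satisfies

$$\|\bar G\|\le K\min\{\mu,\delta\}.\tag{19}$$

Unrolling (15) yields

$$\bar G=-U\,\mathbb EZ_0Z_0^{\mathsf T}-g\sum_{t\ge0}\mathbb E\big[(V_{-t}-UZ_{-t-1})F_tZ_0^{\mathsf T}\big],\qquad F_t=\alpha_{-1}\cdots\alpha_{-t}\,x_{-t-1}x_0^{\mathsf T}.\tag{20}$$

The terms containing $U$ total $O(\mu)$, by (14) and $\|F_t\|\le K\omega^t$. For the others, replacing $\mathcal L_{-t}$ by an independent copy inside $F_tZ_0^{\mathsf T}$ shows that

$$\|\mathbb EV_{-t}F_tZ_0^{\mathsf T}\|\le Kd_t(F_tZ_0^{\mathsf T})\le K\omega^t(\beta^t+\delta\rho^t+\mu).$$

The sum over $t$ is bounded, so $\|\bar G\|\le K\mu$.

For the bound $K\delta$, view $F_t$ as a polynomial in $x_{-t-1},\dots,x_0\in\mathcal B$. The first and second derivatives of each factor $\alpha$ are $O(\mu)$. Hence the supremum norms of the first partial derivatives of $F_t$ sum to at most $K(1+\mu t)\omega^t$, and those of the second partial derivatives sum to at most $K(1+\mu t)^2\omega^t$.

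The first estimate gives $\sup_jd_j(F_t)\le K\delta(1+\mu t)\omega^t$. Taylor's formula at $(m,\dots,m)$, together with (10) and $g\|m\|^2=\rho^2\eta$, gives

$$\|\mathbb EF_t-(1-\eta)^tmm^{\mathsf T}\|\le K\delta(1+\mu t)^2\omega^t .$$

In (20), each entry of $F_t$ is multiplied by an entry of $V_{-t}-UZ_{-t-1}$ and an entry of $Z_0$. The product $F'$ of the latter two is bounded and satisfies $\sum_jd_j(F')\le K$, uniformly in $t$. By (17), replacing every $F_t$ with $(1-\eta)^tmm^{\mathsf T}$ therefore changes (20) by at most

$$K\mu\delta\sum_t(1+\mu t)^2\omega^t\le K\delta .$$

Replacing $Z$ with $Z^\circ$, and the prefactor $g\|m\|^2$ with $\eta$, costs another $K\delta$.

It remains to evaluate the resulting expression. With $z_i=Z_i^\circ u$ and $\bar z=\bar Zu$,

$$\mathbb EZ_0^\circ Z_0^{\circ\mathsf T}=\Gamma+Q+\bar z\bar z^{\mathsf T},\quad\mathbb EV_{-t}uz_0^{\mathsf T}=SP(C^{\mathsf T})^t,\quad\mathbb Ez_{-t-1}z_0^{\mathsf T}=\Gamma(C^{\mathsf T})^{t+1}+\bar z\bar z^{\mathsf T}.$$

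Since $\eta\sum_t(1-\eta)^t=1$, the terms $\bar z\bar z^{\mathsf T}$ cancel. Writing $\Omega=(I-(1-\eta)C^{\mathsf T})^{-1}$, we are left with

$$-U(\Gamma+Q)-\eta(SP-U\Gamma C^{\mathsf T})\Omega=-(UB_\eta^{\mathsf T}+\eta SP)\Omega=0,$$

by (14). This proves (19).

**Step 4: An energy inequality.** We apply Gordin's martingale decomposition [16]. Set

$$Y_i=\sum_{t\ge1}\mathbb E[G_{i+t}-\bar G|\mathcal F_i],\qquad M_i=\sum_{t\ge0}\big(\mathbb E[G_{i+t}|\mathcal F_i]-\mathbb E[G_{i+t}|\mathcal F_{i-1}]\big).$$

Then $G_i+Y_i-Y_{i-1}=\bar G+M_i$ and $\mathbb E[M_i|\mathcal F_{i-1}]=0$. By (18) and orthogonality,

$$\|M_i\|\le K,\qquad\mathbb E\|Y_i\|^2\le\sum_{j\ge0}\Big(\sum_{t>j}d_t(G_0)\Big)^2\le K/\varepsilon .$$

Define

$$X_i\triangleq\tilde E_i+\varepsilon(Y_{i-1}-G_i)=\tilde E_{i-1}\hat T_{i-1}+\varepsilon Y_{i-1}.$$

This matrix is $\mathcal F_{i-1}$-measurable, and $\mathbb E\|X_i-\tilde E_i\|^2\le K\varepsilon$. With $\Delta_i=\tilde E_i\hat\Lambda_i$, equation (16) becomes

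$$X_{i+1}=X_i+\varepsilon(\bar G+M_i)-\mu'\Delta_i\hat\Lambda_i^{\mathsf T}.$$

The matrices $G_i,Y_i,M_i,\bar G$ all annihilate $\mathbf 1$, so they act only on the part $\delta Z_i$ of $\hat\Lambda_i$. Thus

$$n_i\triangleq X_i\hat\Lambda_i-\Delta_i=\varepsilon\delta(Y_{i-1}-G_i)Z_i,\qquad n_i'\triangleq\varepsilon(\bar G+M_i)\hat\Lambda_i=\varepsilon\delta(\bar G+M_i)Z_i,$$

and $\mu'\mathbb E(\|n_i\|^2+\|n_i'\|^2)\le K\varepsilon^2$. Expanding the square, and using (10) and Young's inequality, we get

$$\begin{aligned}
\|X_{i+1}\|^2-\|X_i+\varepsilon(\bar G+M_i)\|^2&\le-c_0\mu'\|\Delta_i\|^2-2\mu'\langle n_i+n_i',\Delta_i\rangle\\
&\le-c\mu'\|X_i\hat\Lambda_i\|^2+K\mu'(\|n_i\|^2+\|n_i'\|^2).
\end{aligned}$$

Now take expectations. We have $\mathbb E\langle X_i,M_i\rangle=0$, and (11) gives $\mathbb E\|X_i\hat\Lambda_i\|^2\ge c\delta^2\mathbb E\|X_i\|^2$. Applying Young's inequality to $2\varepsilon\langle X_i,\bar G\rangle$ yields

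$$\mathbb E\|X_{i+1}\|^2\le(1-c\varepsilon)\mathbb E\|X_i\|^2+K\varepsilon\|\bar G\|^2+K\varepsilon^2.\tag{21}$$

By (19), $\limsup_i\mathbb E\|\tilde E_i\|^2\le K(\mu\delta^2+\min\{\mu,\delta\}^2)$.

**Step 5: Conclusion.** We have

$$\rho(A_i-A^\circ)^{\mathsf T}=(E_i-\hat E_i)+\tilde E_i+\tfrac\delta Nw_i\mathbf 1^{\mathsf T}+\delta U .$$

The last two terms have second moments at most $K\mu\delta^2$. Part (b) follows from Step 4 and Lemma 5 with $p=2$.

For part (a), Lemma 2 provides $p>0$ with $\eta<\eta_p$. The claim follows from the same estimates and Markov's inequality. ∎

## Appendix D: Proof of Theorem 2

Part (a) follows by unrolling (8), whose additive term is bounded, and applying Lemma 4.

For part (b), definition (6) provides a point $x$ with

$$\gamma\triangleq\mu N\|x\|^2-1>e^{\mathcal I(x)/p}\ge1 .$$

Fix a small $a>0$. The lower bound in Cramér's theorem [17, Thm. 2.2.30] gives

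$$\liminf_{n\to\infty}\frac1n\log\mathbb P\Big(\Big\|\frac1n\sum_{j=1}^ny_j-x\Big\|<a\Big)\ge-\mathcal I(x).$$

Choose $n$ for which this probability is at least $e^{-n(\mathcal I(x)+a)}$, and partition time into blocks of length $n$. Choose $t_0$ with $\rho^{t_0}\le\delta$. Let $\mathcal E_i$ be the event that every block meeting $[-t_0,i]$ has its average of $y$ within $a$ of $x$. By independence,

$$\mathbb P(\mathcal E_i)\ge e^{-(i+t_0+2n)(\mathcal I(x)+a)}.$$

For $0\le j\le i$, consider $s_j-x=\delta\sum_t\rho^t(y_{j-t}-x)$. The remote past and the last incomplete block contribute $O(n\delta)$. Replacing the weights in each complete block by their average costs another $O(n\delta)$. On $\mathcal E_i$, we therefore have $\|s_j-x\|\le2a$ for small $\delta$. Hence

$$\|T_j-(P-\gamma J)\|\le Ka,$$

with $K$ independent of $a$ and $\delta$.

If a row vector $v$ satisfies $\|vP\|\le\|vJ\|$, it follows that

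$$\|vT_jJ\|\ge(\gamma-2Ka)\|vJ\|,\qquad\|vT_jP\|\le(1+2Ka)\|vJ\| .$$

Take $a$ so small that $\gamma-2Ka>1+2Ka$ and $(\gamma-2Ka)^p>e^{\mathcal I(x)+a}$. The condition $\|vP\|\le\|vJ\|$ is then preserved at each step, and

$$\mathbb E\|\mathbf 1^{\mathsf T}T_0\cdots T_{i-1}\|^p\ge(\gamma-2Ka)^{pi}\,\mathbb P(\mathcal E_i)\longrightarrow\infty .$$

The matrices $D$ with $\sup_i\mathbb E\|D^{\mathsf T}T_0\cdots T_{i-1}\|^p<\infty$ form a linear subspace, and we have shown that it excludes $J$. By (8), any two initializations with bounded $p$-th moments differ by an element of this subspace. This proves (b). ∎

## Appendix E: Proof of Theorem 3

Under (7), we have $E_i\mathbf 1=0$ for all $i$, and

$$E_i=E_{i-1}(I-\varepsilon Z_{i-1}Z_{i-1}^{\mathsf T})+\varepsilon V_iZ_{i-1}^{\mathsf T}+\varepsilon(\bar{\mathcal L}-\bar{\mathcal L}_i)Z_{i-1}^{\mathsf T}.$$

Choose $c$ so that $\varepsilon\|Z_i\|^2\le1$. We have $\mathbb E[Z_iZ_i^{\mathsf T}|\mathcal F_{i-1}]\succeq P\mathcal RP$. As in Lemma 4, products of $t$ transition matrices, restricted to $\mathbf 1^\perp$, thus have $L^4$ norm at most $Ke^{-c\varepsilon t}$.

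By linearity, we can treat the initial condition and the two additive terms separately. The initial condition contributes at most $Ke^{-c\varepsilon i}\|E_0\|$ in $L^2$. The voting term has $L^4$ norm at most $K\varepsilon e^{-c/\delta}$ by (9), so it contributes at most $Ke^{-c/\delta}$ in $L^2$.

For the remaining term, Step 4 of Appendix C applies with $\hat\Lambda_i=\delta Z_i$, $G_i=M_i=V_iZ_{i-1}^{\mathsf T}$ and $Y_i=\bar G=0$. Here $X_1=0$ and $X_i\mathbf 1=0$, so excitation on $\mathbf 1^\perp$ suffices. Inequality (21) bounds the second moment of this contribution by $K\varepsilon$ at all times. ∎

## References

[1] V. Shumovskaia, K. Ntemos, S. Vlaski, and A. H. Sayed, "Online graph learning from social interactions," arXiv:2203.06007, 2022.

[2] V. Shumovskaia, K. Ntemos, S. Vlaski, and A. H. Sayed, "Explainability and graph learning from social interactions," arXiv:2203.07494, 2022.

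[3] V. Shumovskaia, M. Kayaalp, M. Cemri, and A. H. Sayed, "Discovering influencers in opinion formation over social graphs," arXiv:2211.13292, 2022.

[4] V. Bordignon, V. Matta, and A. H. Sayed, "Adaptive social learning," *IEEE Trans. Inf. Theory*, vol. 67, no. 9, 2021.

[5] S. Florian and A. Feuer, "Performance analysis of the LMS algorithm with a tapped delay line (two-dimensional case)," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 34, no. 6, 1986.

[6] J. R. Glover, "Adaptive noise canceling applied to sinusoidal interferences," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 25, no. 6, 1977.

[7] T. Ikuma, A. A. Beex, and J. R. Zeidler, "Non-Wiener mean weight behavior of LMS transversal equalizers with sinusoidal interference," *IEEE Trans. Signal Process.*, vol. 56, no. 9, 2008.

[8] S. Nickell, "Biases in dynamic models with fixed effects," *Econometrica*, vol. 49, no. 6, 1981.

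[9] D. Huo, Y. Chen, and Q. Xie, "Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes," arXiv:2210.00953, 2022.

[10] J. Kwon, L. Dotson, Y. Chen, and Q. Xie, "Two-timescale linear stochastic approximation: Constant stepsizes go a long way," arXiv:2410.13067, 2024.

[11] R. Mulayoff and T. Michaeli, "Exact mean square linear stability analysis for SGD," arXiv:2306.07850, 2023.

[12] L. Guo, L. Ljung, and G.-J. Wang, "Necessary and sufficient conditions for stability of LMS," *IEEE Trans. Autom. Control*, vol. 42, no. 6, 1997.

[13] X. Li and W. B. Wu, "Gaussian limits for SGD without stationary moments," arXiv:2610.05599, 2026.

[14] O. L. Frost, "An algorithm for linearly constrained adaptive array processing," *Proc. IEEE*, vol. 60, no. 8, 1972.

[15] W. B. Wu, "Nonlinear system theory: Another look at dependence," *Proc. Natl. Acad. Sci.*, vol. 102, no. 40, 2005.

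[16] M. I. Gordin, "The central limit theorem for stationary processes," *Dokl. Akad. Nauk SSSR*, vol. 188, 1969.

[17] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
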